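# A Short Proof of the Generalization Bound for Multi-Task Model and Feature Joint Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task model and feature joint learning fits a shared hyperplane, task offsets and an orthogonal feature map. Li, Tian, Liu and Tao bounded its generalization error under hard norm constraints, for independent examples and a bounded nonnegative loss that is Lipschitz in the prediction. The known proof passes through symmetrization, the contraction lemma and estimates of Rademacher averages. In this paper, we replace these three stages by one short induction on the number of examples. The argument needs no ghost sample and no Rademacher variables, and the only result it quotes is McDiarmid's inequality. It proves both forms of the bound under the same assumptions, including the data-dependent form for unbounded features, and it lowers the constant in the confidence term from 3 to 2.

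## 1 Introduction

Multi-task learning trains several predictors together so that they can share information. The shared information may be a common parameter [Evgeniou and Pontil, 2004] or a common feature representation [Argyriou *et al.*, 2008]. Li et al. combined the two, and their main theoretical result is a generalization bound for the combined model [Li *et al.*, 2015, Theorem 2]. Earlier techniques relevant to this bound fall into two categories: Rademacher complexity and potential functions.

Work in the first category compares the generalization gap with a randomly signed sum [Bartlett and Mendelson, 2002; Mohri *et al.*, 2012]. For example, Maurer and Pontil analyzed trace norm regularization in this way [Maurer and Pontil, 2013], and the proof of the bound of Li et al. in [Li *et al.*, 2018, Appendix A] takes the same route. The loss is removed by the contraction lemma [Ledoux and Talagrand, 1991], which has a short proof by a two-point argument [Meir and Zhang, 2003]. The simplest proof of the bound that we know of is this route with the two-point argument. Recent expositions still treat linear predictors by contraction [Bandeira *et al.*, 2026].

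Work in the second category tracks a smooth function of a running vector. For example, Kakade et al. used such a function to bound Rademacher averages of linear classes, after the loss had been removed [Kakade *et al.*, 2008]. Foster et al. developed a general potential method for online learning with convex losses [Foster *et al.*, 2018].

In this paper, we apply a quadratic potential directly to the generalization gap. We add an arbitrary linear term to the gap and remove the examples one at a time. Each removal either costs the range of the loss or shifts the linear term, and the parallelogram law gives the cost of a shift. For independent examples and a bounded nonnegative Lipschitz loss, which need not be convex, this yields the full bound in a few lines.

## 2 Multi-task model and feature joint learning

### 2.1 The formulation

There are $T$ tasks. Task $t$ has $m_t$ examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$ drawn from its own distribution, and all $M=m_1+\dots+m_T$ examples are independent. The predictor for task $t$ is

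$$f_t(x)=\langle a_t+a_0,U^\top x\rangle .$$

With $A=[a_1,\dots,a_T]$ and fixed $\gamma,\beta>0$, the parameters satisfy

$$U^\top U=I_d,\qquad \|A\|_{2,1}^2\le \frac T\gamma,\qquad \|a_0\|_2^2\le\frac1\beta. \tag{1}$$

Here $U$ is a $d\times d$ matrix and $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$. For a measurable loss $l$, the generalization gap is

$$\Delta(A,a_0,U)=\sum_{t=1}^T\sum_{i=1}^{m_t}\Big(E\,l\big(y_t,f_t(x_t)\big)-l\big(y_{ti},f_t(x_{ti})\big)\Big),$$

where the expectation is over a fresh example $(x_t,y_t)$ of task $t$, with the parameters held fixed.

### 2.2 Equivalent single-vector form

Let $p=\sqrt{T/\gamma}$ and $q=\sqrt{1/\beta}$, and let $e_t$ be the $t$-th coordinate vector of $\mathbb R^T$. In the Euclidean space $\mathbb R^{d\times T}\times\mathbb R^d$, define

$$\theta=\frac1{\sqrt{p+q}}\Big(\frac{UA}{\sqrt p},\frac{Ua_0}{\sqrt q}\Big),\qquad \phi_{ti}=\sqrt{p+q}\,\big(\sqrt p\,x_{ti}e_t^\top,\ \sqrt q\,x_{ti}\big).$$

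Since $\|UA\|_F=\|A\|_F\le\|A\|_{2,1}\le p$ and $\|Ua_0\|_2\le q$, we have

$$\|\theta\|\le1,\qquad \langle\theta,\phi_{ti}\rangle=f_t(x_{ti}),\qquad \|\phi_{ti}\|=(p+q)\|x_{ti}\|_2. \tag{2}$$

Let $\Theta$ be the compact set of vectors $\theta$ obtained from (1). Number the examples as $z_1,\dots,z_M$, and write $g_j(\theta)=l(y_j,\langle\theta,\phi_j\rangle)$ and $\mu_j(\theta)=E\,g_j(\theta)$. The largest gap allowed by (1) is then

$$\Phi=\sup_{\theta\in\Theta}\sum_{j=1}^M\big(\mu_j(\theta)-g_j(\theta)\big).$$

## 3 Theoretical Analysis

We use the same condition on the loss as Li et al.

**Definition 1.** *For $c\ge0$, we call $l$ $c$-admissible for the linear class if $|l(y,f(x))-l(y,f'(x))|\le c\,|f(x)-f'(x)|$ for all linear functions $f,f'$ and all examples $(x,y)$.*

**Theorem 1.** *Suppose that the examples are independent and that $l$ is $c$-admissible for the linear class, with $0\le l(y,f_t(x))\le B$ for all parameters satisfying (1), where $B>0$. Let $0<\delta<1$ and $S(X_t)=\frac1{m_t}\sum_i\|x_{ti}\|_2^2$. With probability at least $1-\delta$, every $(A,a_0,U)$ satisfying (1) obeys*

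$$\Delta(A,a_0,U)\le 2c\left(\sqrt{\frac T\gamma}+\sqrt{\frac1\beta}\right)\sqrt{\sum_{t=1}^T m_tS(X_t)}+2B\sqrt{\frac{M\ln(2/\delta)}2}. \tag{3}$$

*If also $m_1=\dots=m_T=m$ and $\|x_t\|_2\le r$ for every task, then on the same event*

$$\frac{\Delta(A,a_0,U)}{mT}\le\frac{2cr}{\sqrt{\gamma m}}+\frac{2cr}{\sqrt{\beta mT}}+2B\sqrt{\frac{\ln(2/\delta)}{2mT}}. \tag{4}$$

**Remark 1.** *The bounds are uniform, so they apply to the learned parameters. They imply both inequalities of [Li et al., 2015, Theorem 2], where the last terms have $3B$ in place of $2B$. Inequality (3) requires no bound or moment condition on the features.*

**Remark 2.** *Li et al. leave independence and the nonnegativity of the loss implicit. A lower bound on the loss cannot be omitted. Take one example with $y$ uniform on $\{0,1\}$, and let $l(y,\cdot)=-N|y|$, so that $c=0$ and $l\le B$. The gap equals $N/2$ with probability $1/2$, and $N$ can be arbitrarily large.*

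To prove the theorem, put $u_j=c\phi_j$. The assumptions on the loss give

$$0\le g_j(\theta)\le B,\qquad |g_j(\theta)-g_j(\theta')|\le|\langle u_j,\theta-\theta'\rangle|. \tag{5}$$

All suprema below are over $\Theta$. The functions $g_j$ are continuous by (5), and the functions $\mu_j$ are continuous by dominated convergence. The suprema can therefore be taken over a countable dense subset and are measurable.

### 3.1 Bounding the expected gap

**Lemma 1.** *For $s>0$, let $\kappa_j=\min\{B,\|u_j\|^2/s\}$. Then*

$$E\,\Phi\le s+\sum_{j=1}^M E\,\kappa_j .$$

*Proof.* We show by induction on $k$ that, for every fixed vector $v$,

$$F_k(v):=E\sup_\theta\Big\{\langle v,\theta\rangle+\sum_{j\le k}\big(\mu_j(\theta)-g_j(\theta)\big)\Big\}\le s+\frac{\|v\|^2}{4s}+\sum_{j\le k}E\,\kappa_j. \tag{6}$$

The lemma is the case $k=M$, $v=0$. The case $k=0$ holds because $\langle v,\theta\rangle\le\|v\|\le s+\|v\|^2/(4s)$.

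For $k\ge1$, let $h=\langle v,\cdot\rangle+\sum_{j<k}(\mu_j-g_j)$, which is independent of $z_k$. Write

$$h+\mu_k-g_k=\tfrac12(h+2\mu_k)+\tfrac12(h-2g_k).$$

By independence, $\sup(h+2\mu_k)\le E_{z_k}\sup(h+2g_k)$. Hence $F_k(v)\le E\,J$, where

$$J=\tfrac12\sup(h+2g_k)+\tfrac12\sup(h-2g_k)=\sup_{\theta,\theta'}\Big\{\frac{h(\theta)+h(\theta')}2+g_k(\theta)-g_k(\theta')\Big\}.$$

By (5), the last difference is at most $B$, and also at most $|\langle u_k,\theta-\theta'\rangle|$. The absolute value can be dropped inside the supremum, since $\theta$ and $\theta'$ can be exchanged. Thus

$$J\le B+\sup h\qquad\text{and}\qquad J\le\tfrac12\sup\big(h+\langle2u_k,\cdot\rangle\big)+\tfrac12\sup\big(h-\langle2u_k,\cdot\rangle\big).$$

Fix $z_k$ and average both inequalities over $z_1,\dots,z_{k-1}$:

$$E[J\mid z_k]\le\min\Big\{B+F_{k-1}(v),\ \frac{F_{k-1}(v+2u_k)+F_{k-1}(v-2u_k)}2\Big\}.$$

The induction hypothesis and the identity $\frac12(\|v+2u_k\|^2+\|v-2u_k\|^2)=\|v\|^2+4\|u_k\|^2$ bound this minimum by

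$$s+\frac{\|v\|^2}{4s}+\sum_{j<k}E\,\kappa_j+\kappa_k .$$

Averaging over $z_k$ gives (6). ∎

### 3.2 Proof of Theorem 1

We use the bounded differences inequality [McDiarmid, 1989]. It states that if a measurable function $G$ of $M$ independent variables changes by at most $B$ when one variable is changed, then for $\tau>0$ each of the events $G>E\,G+\tau$ and $G<E\,G-\tau$ has probability at most $\exp(-2\tau^2/(MB^2))$. We take

$$\tau=B\sqrt{\frac{M\ln(2/\delta)}2},$$

which makes this probability bound equal to $\delta/2$.

Define the deterministic number $s$ by $E\,\Phi=2s+\tau$. By (5), changing one example changes $\Phi$ by at most $B$. So with probability at least $1-\delta/2$,

$$\Phi\le2s+2\tau. \tag{7}$$

If $s\le0$, this already gives (3). If $s>0$, Lemma 1 gives $E\sum_j\kappa_j\ge s+\tau$. Each $\kappa_j$ lies in $[0,B]$ and depends only on $z_j$. So with probability at least $1-\delta/2$,

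$$s\le\sum_{j=1}^M\kappa_j\le\frac1s\sum_{j=1}^M\|u_j\|^2. \tag{8}$$

With probability at least $1-\delta$, both (7) and (8) hold, and then

$$\Phi\le2\sqrt{\sum_{j=1}^M\|u_j\|^2}+2\tau .$$

By (2), $\sum_j\|u_j\|^2=c^2(p+q)^2\sum_t m_tS(X_t)$, which proves (3). For (4), use $\sum_t m_tS(X_t)\le mTr^2$ and divide by $mT$. ∎

## 4 Comparison with existing proofs

Table 1 lists what each argument requires when its learning-theoretic lemmas are written out.

Table 1: Steps in the proof of the data-dependent bound.

| Step | Rademacher proof | This paper |
|---|---|---|
| Pass to a signed sum | Ghost sample and random exchanges | Not needed |
| Remove the loss | Induction proving the contraction lemma | Induction (6) |
| Bound the signed linear sums | Separate second-moment estimates | Not needed |
| Concentrate the gap | McDiarmid's inequality | McDiarmid's inequality |
| Pass to the observed sample | McDiarmid's inequality for an average of suprema over $2^M$ sign patterns | McDiarmid's inequality for the explicit sum $\sum_j\kappa_j$ |

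The elementary moves in Lemma 1 have known origins. Moving an expectation outside a supremum is the Jensen step of symmetrization [Giné and Zinn, 1984], and performing it one example at a time is familiar from online learning [Rakhlin *et al.*, 2010]. Writing two suprema as one and exchanging $\theta$ with $\theta'$ is the two-point argument for contraction [Meir and Zhang, 2003, Lemma 5]. The quadratic potential is of the kind used in [Kakade *et al.*, 2008; Foster *et al.*, 2018].

Our contribution is the induction hypothesis (6), together with the choice of $s$ in Section 3.2. The free vector $v$ lets a single step do the work of symmetrization, contraction and the linear estimate. The truncation at $B$ and the choice of $s$ then produce the observed feature norms, without an empirical complexity measure as an intermediary. The Rademacher route remains more general, since it also applies to function classes with no Euclidean parametrization.

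## 5 Conclusion

In this paper, we gave a short proof of the generalization bound for norm-constrained multi-task model and feature joint learning, for independent examples and a bounded nonnegative Lipschitz loss. The proof consists of one induction and the bounded differences inequality. It recovers both the data-dependent bound and the bound for bounded features, with a smaller confidence term than in the original statement.
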